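# An Elementary Consistency Proof for a Two-Sample Test Based on Averaged Log-Bayes Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the consistency theorem of Merchant and Hart for their two-sample statistic $ALB$. Their setting is retained: the data are univariate, Hall's kernel is used, the ratio of sample sizes has a positive finite limit, and the bandwidth is chosen from the $N$ combined observations within $[N^{-1+\epsilon},N^{-\epsilon}]$. Under the null hypothesis, $ALB$ is shown to be negative with probability tending to 1, whatever the common density. The permutation test is shown to be consistent against every pair of distinct densities under which $\log^2(1+|x|)$ is integrable. These conditions are weaker than the original ones. The original proof rests on Hall's expansion of the likelihood cross-validation criterion. The present one uses a quadratic bound for the logarithm, Chebyshev's inequality and counts of observations in intervals.

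**Keywords:** Bayes factors; permutation tests; kernel density estimates; consistent tests; quadratic forms

## 1. Introduction

Merchant and Hart [1] proposed testing the equality of two densities with $ALB$, an average of log-Bayes factors built from leave-one-out kernel estimates. Their main theorem has two parts: the permutation test based on $ALB$ is consistent, and $P(ALB<0)\to1$ under the null hypothesis. Their proof, the only earlier one known to us, writes $ALB$ as a combination of three cross-validation criteria and expands each by the theory of Hall [2]. The difficulty lies in that theory, which supplies a uniform expansion with remainder smaller than the Kullback–Leibler risk, the form of that risk, and the optimality of the cross-validation bandwidth.

In this paper both parts are proved without any of these results. We hold the combined sample fixed and regard $ALB$ as a function of the sample labels. It is then bounded above by a quadratic form whose diagonal is negative and whose off-diagonal part has a small second moment. One application of Chebyshev's inequality controls both the critical values and the sign of $ALB$ under the null hypothesis. Under the alternative, symmetry reduces the problem to the convergence in mean of a single log-Bayes factor.

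Apart from elementary probability, the proof uses only Lebesgue's differentiation theorem. We keep the kernel, bandwidth range and sample size condition of [1]. The conditions on the densities are replaced by one logarithmic moment, and even that is unnecessary for the null result.

Several ingredients have precedents. Permutation moments of quadratic forms are classical [3], and Ref. [4] develops the use of two moments to bound permutation critical values. Ref. [5] treats two-sample likelihood ratios through estimated class probabilities. Our covering argument is adapted from the theory of kernel regression [6,7], and geometric grids of bandwidths are standard [8]. Ref. [9] combines pointwise convergence with uniform integrability for a one-sample leave-one-out statistic, but assumes the moment bound that gives the integrability. Ref. [10] analyzes a permutation test based on a different, nonnegative, Jensen–Shannon statistic. The main new step here is the finite sample inequality of Proposition A1.

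## 2. Methodology

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from densities $f$ and $g$ on the real line, with $m,n\ge2$. Put $N=m+n$, and let $Z_1,\dots,Z_N$ list the $X$s followed by the $Y$s. The null hypothesis is that $f=g$ almost everywhere. Hall's kernel is the density proportional to

$$k(u)=\exp\left[-\tfrac12\log^2(1+|u|)\right].$$

The function $k$ is positive, even and decreasing on $[0,\infty)$. It equals 1 at the origin and decays faster than any power.

### 2.1. The Test Statistic

For a bandwidth $b$ and $j\ne i$, define

$$w_{ij}=\frac{k((Z_i-Z_j)/b)}{\sum_{r\ne i}k((Z_i-Z_r)/b)},$$

and put $w_{ii}=0$. Each row of the matrix $W=(w_{ij})$ sums to 1.

The Bayes factor $B_i$ is a ratio of two leave-one-out kernel estimates at $Z_i$. The numerator uses the sample containing $Z_i$, and the denominator uses the combined sample. Thus

$$B_i=\frac{N-1}{m-1}\sum_{j\le m}w_{ij}\quad(i\le m),\qquad B_i=\frac{N-1}{n-1}\sum_{j>m}w_{ij}\quad(i>m),$$

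and the statistic in Equation (3) of [1] is

$$ALB=\frac1N\sum_{i=1}^N\log B_i .$$

It is computed at a bandwidth $\hat b$ that depends only on the order statistics of the combined sample and lies in

$$H_N=[N^{-1+\epsilon},N^{-\epsilon}],$$

where $0<\epsilon\le1/2$ is fixed. In [1], $\hat b$ maximizes the combined cross-validation likelihood over $H_N$.

Let $ALB^*$ be the statistic obtained when a uniformly chosen set of $m$ observations is labeled as the $X$-sample. Write $P^*$ and $E^*$ for probability and expectation over this choice, and let $t_{m,n}$ be a $1-\alpha$ quantile of $ALB^*$. The test compares $ALB$ with the critical value $t_{m,n}$ or, as recommended in [1], with $\max(0,t_{m,n})$.

### 2.2. The Effect of Permuting the Labels

Relabeling changes neither $\hat b$ nor $W$. Encode a labeling by setting $\xi_i=\sqrt{n/m}$ if $Z_i$ is labeled $X$, and $\xi_i=-\sqrt{m/n}$ otherwise. Then $\sum_i\xi_i=0$. Moreover, $1+\xi_i\xi_j$ equals $N/m$ for two $X$ labels, $N/n$ for two $Y$ labels, and 0 for different labels.

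Put $u_i=\xi_i(W\xi)_i$. If $Z_i$ is labeled $X$, its Bayes factor is therefore

$$\frac{N-1}{N}\cdot\frac{m}{m-1}\,(1+u_i),$$

and for a $Y$ label $n$ replaces $m$. In particular $u_i>-1$. Since $m\log(m/(m-1))\le2$, and likewise for $n$,

$$N\cdot ALB^*\le4+\sum_{i=1}^N\log(1+u_i).\tag{1}$$

### 2.3. Why ALB Tends to Be Negative

The linear part of the sum in (1) is $\xi^TW\xi$. It has no diagonal terms, because each estimate leaves out the point at which it is evaluated. Concavity of the logarithm then subtracts a multiple of $|W\xi|^2$, whose diagonal terms have total size comparable to

$$S=\sum_{i,j}w_{ij}^2 .$$

For comparable sample sizes, Appendix A.1 shows that all the off-diagonal terms together are of order at most $\sqrt{S\log N}$. The negative diagonal therefore dominates once $S$ is much larger than $\log N$. Under the null hypothesis this follows from the restriction $\hat b\in H_N$. The theorem is stated and proved in Appendix A.3.

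## 3. Conclusions and Future Work

The consistency theorem of [1] does not depend on any optimality of likelihood cross-validation. Every rule that selects a bandwidth in $H_N$ from the combined order statistics gives the same conclusions, and the densities need not be smooth or bounded.

On the way to the null result, Ref. [1] obtains the leading term of $ALB$ under an assumed expansion of the risk. That formula is not part of the theorem, and we neither use nor rederive it. A natural next step is the multivariate case, which would need a substitute for the ordering argument in Proposition A1.

## Appendix A

### Appendix A.1. A Bound for the Permutation Distribution

**Proposition A1.** *Let $m,n\ge2$ and $\kappa\ge\max(m/n,n/m)$. There is a constant $c$, depending only on $\kappa$, such that for every data set, every $b>0$ and every $t\ge0$,*

$$P^*(N\cdot ALB^*\ge t)\le\frac{c\log N}{S+t}.$$

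**Proof.** We have $1/\kappa\le\xi_i^2\le\kappa$, and hence $-1<u_i\le\kappa$. For $u$ in this range,

$$u-\log(1+u)=u^2\int_0^1\frac{s\,ds}{1+su}\ge\frac{u^2}{4\kappa}.$$

Also $u_i^2\ge(W\xi)_i^2/\kappa$. The sum in (1) is therefore at most $\xi^TM\xi$, where

$$M=W-\frac{W^TW}{4\kappa^2}.$$

The diagonal entries of $M$ are nonpositive and sum to $-S/(4\kappa^2)$. With $\gamma=1/(4\kappa^3)$, it follows that

$$N\cdot ALB^*\le4-\gamma S+Q,\qquad Q=\sum_{i\ne j}M_{ij}\xi_i\xi_j.\tag{A1}$$

To bound $E^*Q^2$, multiply $\sum_i\xi_i=0$ first by $\xi_1^2\xi_2$ and then by $\xi_1\xi_2\xi_3$, and take expectations. Exchangeability gives

$$|E^*\xi_1^2\xi_2\xi_3|\le\frac{2\kappa^2}{N-2},\qquad |E^*\xi_1\xi_2\xi_3\xi_4|\le\frac{6\kappa^2}{(N-2)(N-3)}.$$

Fix $i\ne j$. The numbers of ordered pairs $(r,s)$, $r\ne s$, sharing two, one and no indices with $(i,j)$ are $2$, $4(N-2)$ and $(N-2)(N-3)$. Hence $\sum_{r\ne s}|E^*\xi_i\xi_j\xi_r\xi_s|\le16\kappa^2$. Using $2|M_{ij}M_{rs}|\le M_{ij}^2+M_{rs}^2$, we obtain

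$$E^*Q^2\le16\kappa^2\|M\|_F^2\le16\kappa^2(1+\|W\|)^2S,$$

where $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.

To bound $\|W\|$, index the observations in increasing order. At least $|i-j|$ terms in the denominator of $w_{ij}$ are then as large as its numerator, so $w_{ij}\le1/|i-j|$. Every column sum of $W$ is thus at most $2(1+\log N)$. By Jensen's inequality,

$$|Wx|^2\le\sum_{i,j}w_{ij}x_j^2\le2(1+\log N)|x|^2 .$$

Consequently $E^*Q^2\le c'S\log N$, with $c'$ depending only on $\kappa$.

Suppose that $\gamma(S+t)\ge8$. By (A1), the event $N\cdot ALB^*\ge t$ forces $Q\ge\gamma(S+t)/2$, and Chebyshev's inequality gives the result with $c=4c'/\gamma^2$. If $\gamma(S+t)<8$, the asserted bound exceeds 1 as soon as $c\ge8/\gamma$. ∎

### Appendix A.2. Kernel Sums at One Point

The following version of the pointwise consistency of kernel estimates accommodates a data-driven bandwidth.

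**Proposition A2.** *Let $J$ be $k$ or $k^2$. Let $U_1,\dots,U_l$ be a random sample from a density $d$, where $l/N\to\lambda\in(0,1]$. Let $V$ be independent of this sample and have a density that does not depend on $N$. Then, in probability,*

$$\sup_{b\in H_N}\left|\frac1{Nb}\sum_{j=1}^lJ\left(\frac{V-U_j}{b}\right)-\lambda\,d(V)\int J\right|\to0 .$$

**Proof.** For almost every $x$, Lebesgue's differentiation theorem states that

$$q(h)=P(|U_1-x|<h)/(2h)\to d(x)\quad\text{as }h\downarrow0.$$

By conditioning on $V$ and dominated convergence, it suffices to treat $V=x$ for such a point. The function $q$ is then bounded, since $q(h)\le1/(2h)$.

Put $G(b)=(lb)^{-1}\sum_jJ((x-U_j)/b)$ and $\mu=d(x)\int J$. The identity $J(u)=-\int_{|u|}^\infty J'(s)\,ds$ expresses $J$ as a mixture of uniform kernels, as in Appendix A.2 of [1]. By dominated convergence,

$$EG(b)=\int_0^\infty q(sb)\,[-2sJ'(s)]\,ds\to\mu\quad\text{as }b\downarrow0 .$$

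Since $0\le J\le1$, we also have $\operatorname{Var}G(b)\le EG(b)/(lb)$.

Fix $\theta>1$, and consider those bandwidths $b_r=\theta^rN^{-1+\epsilon}$, $r=0,1,\dots$, that do not exceed $\theta N^{-\epsilon}$. The variances of the $G(b_r)$ are bounded by a geometric series with sum $O(N^{-\epsilon})$. Chebyshev's inequality therefore gives $\max_r|G(b_r)-\mu|\to0$ in probability. As $bG(b)$ is nondecreasing,

$$G(b_r)/\theta\le G(b)\le\theta\,G(b_{r+1})\quad\text{for }b_r\le b\le b_{r+1}.$$

The result follows because $\theta$ may be taken arbitrarily close to 1. ∎

### Appendix A.3. Consistency

Let $\rho$ be the limit of $m/N$, put $f_\rho=\rho f+(1-\rho)g$, and define

$$\Delta=\rho\int f\log(f/f_\rho)+(1-\rho)\int g\log(g/f_\rho).$$

The two parts of the theorem are numbered as in [1].

**R1.** *Under C1–C3 below, $E|ALB-\Delta|\to0$. If also $\int|f-g|>0$, then for each fixed $\alpha\in(0,1)$ the power of the test tends to 1, whether the critical value is $t_{m,n}$, $\max(0,t_{m,n})$ or 0.*

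**R2.** *Under C1 and C2, if $f=g$ then $P(ALB<0)\to1$.*

The assumptions are as follows.

- **C1.** The kernel is Hall's, and $\hat b$ is a measurable function of the combined order statistics with values in $H_N$.
- **C2.** $N\to\infty$ and $m/N\to\rho\in(0,1)$.
- **C3.** $\int\log^2(1+|x|)\,[f(x)+g(x)]\,dx<\infty$.

These follow from the assumptions of [1]. Assumptions A2–A4 of that paper give C1 and C2. Its assumption A5 imposes the conditions of [2], under which a density has either compact support or tails of order $|x|^{-a}$ with $a>1$ (see Section 4 of [11] for a summary). In both cases C3 holds.

In fact, C3 must hold whenever the entropies and Kullback–Leibler risks used in [1] are finite. Their finiteness implies that $-\int f\log\hat f<\infty$ for some realized kernel estimate $\hat f$. With Hall's kernel, $-\log\hat f(x)\sim\frac12\log^2|x|$ as $|x|\to\infty$, which gives C3 for $f$. The same argument applies to $g$.

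By C2, one value of $\kappa$ serves in Proposition A1 for all $N$.

**The null case.** Suppose that $f=g$, and put $s_i=\sum_jw_{ij}^2$. Apply Proposition A2 with $V=Z_1$ to the sample $Z_2,\dots,Z_N$, once with $J=k^2$ and once with $J=k$. As $0<f(Z_1)<\infty$ almost surely,

$$N\hat b\,s_1\to\frac{\int k^2}{f(Z_1)\left(\int k\right)^2}>0\quad\text{in probability.}$$

Since $\hat b\le N^{-\epsilon}$, it follows that $p_N=P(Ns_1<N^{\epsilon/2})\to0$.

If $S=\sum_is_i$ is less than $N^{\epsilon/2}/2$, then $Ns_i<N^{\epsilon/2}$ for at least half of the indices. By exchangeability and Markov's inequality, this has probability at most $2p_N$. Given the order statistics, $ALB$ has the same distribution as $ALB^*$. Proposition A1 with $t=0$ now yields

$$P(ALB\ge0)\le2p_N+2cN^{-\epsilon/2}\log N\to0 .$$

This proves R2.

**The limit of ALB.** Now let $f$ and $g$ be any densities satisfying C3. For $i\le m$ put

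$$A_i=\sum_{j\le m,\ j\ne i}k\left(\frac{X_i-X_j}{\hat b}\right),\qquad D_i=\sum_{j\le n}k\left(\frac{X_i-Y_j}{\hat b}\right).$$

Proposition A2, applied to each sample with $V=X_1$, gives

$$B_1=\frac{N-1}{m-1}\cdot\frac{A_1}{A_1+D_1}\to\frac{f(X_1)}{f_\rho(X_1)}>0\quad\text{in probability.}\tag{A2}$$

We claim that $\log B_1$ is uniformly integrable. It is bounded above by a constant, and

$$-\log B_1\le\log\frac{1+A_1+D_1}{A_1}=\log\left(1+\frac{D_1}{1+A_1}\right)+\log\left(1+\frac1{A_1}\right).\tag{A3}$$

For the first term in (A3), take any $y$ and partition the line into the intervals $[y+r\hat b,\,y+(r+1)\hat b)$, $r\in\mathbb Z$. If an interval contains $\nu$ of the $X_i$, each of them satisfies $1+A_i\ge\nu k(1)$. Summing interval by interval gives

$$\sum_{i\le m}\frac{k((X_i-y)/\hat b)}{1+A_i}\le\frac2{k(1)}\sum_{r=0}^\infty k(r)=:c_0<\infty .$$

Add these inequalities over $y=Y_1,\dots,Y_n$. By symmetry in the $X_i$, we obtain $E[D_1/(1+A_1)]\le c_0n/m$. Since $\log^2(1+v)\le v$ for $v\ge0$, the first term in (A3) has bounded second moment and so is uniformly integrable.

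For the second term, let $F_N$ be the event that none of $X_2,\dots,X_m$ lies within $N^{-1+\epsilon}$ of $X_1$. Off $F_N$ we have $A_1\ge k(1)$, so the term is bounded there. In any case $\hat b\ge1/N$, so $A_1\ge k(N|X_1-X_2|)$ and

$$\log(1+1/A_1)\le\log2+\log^2N+\log^2(1+|X_1-X_2|).\tag{A4}$$

Cover $[-N^{\epsilon/2},N^{\epsilon/2}]$ by $O(N^{1-\epsilon/2})$ intervals of length $N^{-1+\epsilon}$. An interval of probability $p$ contains $X_1$ and no other $X_j$ with probability $p(1-p)^{m-1}\le1/m$. Hence

$$P(F_N)\le O(N^{-\epsilon/2})+P(|X_1|>N^{\epsilon/2})=o(1/\log^2N),$$

where the last step uses C3. The final term of (A4) is integrable by C3 and does not depend on $N$. The integral of the right side of (A4) over $F_N$ therefore tends to 0, which proves the claim.

Together with (A2), the claim gives

$$E\left|\log B_1-\log\frac{f(X_1)}{f_\rho(X_1)}\right|\to0 .$$

By symmetry this expectation is unchanged when the index 1 is replaced by any $i\le m$. The same argument applies to the $Y$-sample. Thus $ALB$ differs from

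$$\frac1N\sum_{i=1}^m\log\frac{f(X_i)}{f_\rho(X_i)}+\frac1N\sum_{j=1}^n\log\frac{g(Y_j)}{f_\rho(Y_j)}$$

by a quantity tending to 0 in mean. The summands are integrable, being limits of uniformly integrable sequences. The law of large numbers now gives $E|ALB-\Delta|\to0$.

**The power.** A $1-\alpha$ quantile satisfies $P^*(ALB^*\ge t_{m,n})\ge\alpha$. When $t_{m,n}>0$, take $t=Nt_{m,n}$ in Proposition A1. This shows that for every data set, and so under either hypothesis,

$$\max(0,t_{m,n})\le\frac{c\log N}{\alpha N}\to0 .$$

If $\int|f-g|>0$, then $f$ and $f_\rho$ are distinct densities, and Jensen's inequality gives $\Delta>0$. Since $ALB\to\Delta$ in probability, it exceeds all three critical values with probability tending to 1. This proves R1. ∎
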